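# Value-Oblivious Secretaries with Advice and an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

Secretaries with position advice arrive in uniformly random order and reveal only relative ranks, while a guess at the position of the best one is announced beforehand. Existing algorithms for this model also need the number $N$ of candidates. We determine what is achievable without $N$ when the advice lists the positions of $m$ candidates, fixed by an adversary before the order is drawn. For every $m$ and every number $k$ of choices, we give an algorithm with the same success probability on all instances, and a matching impossibility bound. For one choice the value is $\frac{m}{m+1}e^{-m/(m+1)}$. For $k$ choices, one position gives failure probability $\Theta(2^{-k/2})$, while two positions already give the exponent $1/e$ that is optimal when $N$ is known. For one position and one choice, we also find the exact consistency–robustness frontier.

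## 1 INTRODUCTION

A learning-augmented algorithm should profit from good predictions (consistency) and survive bad ones (robustness). NourMohammadi, Cao, Sun, and Tan [10, 11] study these goals in the value-oblivious secretary problem, where the prediction is the position of the best candidate. Balkanski et al. [3] have since found the optimal trade-off in that model. All of these algorithms compute their waiting times from the horizon $N$.

We ask how far their results extend to an unknown horizon. Without advice, success probability $O(1/\log L)$ is the best guarantee over $N\le L$ [1, 9]. Known remedies supply a distribution for $N$ [2, 12], samples from that distribution [13], or a clock with a known arrival-time distribution [4]. The closest work is by Eberle and Lindermayr [6]. Their signal is *promised* to arrive no later than the best candidate. If it is the last of $m$ uniform such signals, they obtain asymptotic success probability $m/(m+1)$ without knowing $N$.

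We make no promise about the quality of the advice or about which side of the best candidate it falls on. The predictor names $m$ arbitrary candidates, the order is then drawn, and their positions are announced. Fixing the predicted candidates before the order is standard for value predictions [3, 7]. Position advice has a special feature here: even the position of a wrong candidate reveals the scale of $N$. We find the optimal worst-case success probability for all $k$ and $m$. Some values follow; the last column is the classical limit as $N\to\infty$ [8].

| | $m=1$, $N$ unknown | $m=2$, $N$ unknown | $N$ known |
|---|---|---|---|
| Success, $k=1$ | $1/(2\sqrt e)\approx0.3033$ | $0.3423$ | $0.3679$ |
| Success, $k=2$ | $0.5117$ | $0.5617$ | $0.5910$ |
| Failure, large $k$ | $\Theta(2^{-k/2})$ | $e^{-k/e+o(k)}$ | $e^{-k/e+o(k)}$ |

Our error model differs from that of [3, 10, 11], where wrong advice is a fixed position. Some change is unavoidable, because the fixed advice "position 1" says nothing about $N$ and forces robustness zero. Neither model contains the other. Ours allows errors correlated with the order, such as always pointing to the runner-up. On that advice, the algorithm D-WNA of [10] fails whenever the position lies in its trusted interval.

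## 2 ALGORITHMIC APPROACH

Name the candidates $1,\dots,N$ by rank, with $1$ the best. An *instance* is a pair $(N,S)$ with $S\subseteq[N]$ and $|S|=m\ge1$. The order is uniformly random. Before the first arrival, the algorithm receives the set $P$ of positions occupied by $S$. It observes relative ranks and irrevocably accepts at most $k$ candidates. It does not know $N$ or $S$, and it learns that the sequence has ended only after its last decision. A *record* is a candidate better than all its predecessors.

Let $W(N,S)$ be the probability of accepting candidate $1$. Let $W(N,*)$ be its average over all $m$-sets $S$. This average describes *blind* advice, for which $P$ is uniform and independent of the order. Define

$$\beta=\inf_{N,S}W(N,S),\qquad \beta^*=\inf_N W(N,*),\qquad \eta=\inf_N W(N,\{1\}).$$

These are the *robustness*, the *blind robustness*, and, for $m=1$, the *consistency*. Clearly $\beta\le\beta^*$. Algorithms may be randomized. All proofs are in Section 3.

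### 2.1 Horizon-Free Algorithm

**Core Idea.** We measure time in units of $M=\max P$. Records are modeled by a Poisson process $\Pi$ on $(0,\infty)$ with intensity $dx/x$. If horizon $N$ is given weight $1/N$ and the advice is blind, a record at time $x$ is worth an amount asymptotically proportional to $h(x)=\min\{x,x^{-m}\}$. This suggests the problem

$$V_k=\sup\ \mathbb E\sum_{x\in X}h(x)\qquad\text{s.t. } X\subseteq\Pi \text{ is chosen online and } |X|\le k.\tag{1}$$

Its solution has one threshold per choice, as in Gilbert and Mosteller [8]. For $s\ge0$, put $y_0(s)=1$ and, for $j\ge1$,

$$y_j(s)=\min\Big\{1,\ (m+1)^{-j}+\int_0^s y_{j-1}(u)\,du\Big\},\qquad s_j=\min\{s:y_j(s)=1\},\qquad \tau_j=e^{-s_j}.\tag{2}$$

By induction, $y_j$ is continuous, nondecreasing, eventually $1$, and at most $y_{j-1}$. Hence $1>\tau_1\ge\tau_2\ge\dots>0$. With $j\ge1$ choices left, the rule **TH** accepts a point $x$ exactly when $x\ge\tau_j$.

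Problem (1) ignores the ranks in $S$. If $S$ contains strong candidates, position $M$ is often a record. Always accepting it favors correct advice at the expense of near misses, and always rejecting it does the reverse. Algorithm 1 removes all dependence on $S$ by skipping one randomly chosen record.

---

**Algorithm 1** Horizon-Free Wait-and-Accept (H-WNA)

1. **Input:** positions $P$ and budget $k$. Set $m=|P|$ and $M=\max P$.
2. Draw $M-1$ independent uniform times in $(0,1)$ and assign them, in increasing order, to positions $1,\dots,M-1$. Add an infinite sequence of successively worse dummies, ranked below all real candidates, with independent uniform times.
3. Run TH on the record times of this merged sequence. Accepting a dummy uses up a choice. Let $J$ be the number of choices left at time $1$.
4. If position $M$ is not a record, accept the next $J$ records.
5. If position $M$ is a record, draw an integer $G\ge0$ with $\Pr[G\ge i]=(m+1)^{-i}$. Number the records from position $M$ onward as $0,1,2,\dots$. Accept those numbered $0,\dots,J$, except number $\max\{J-G,0\}$.

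---

Dummies need only be generated until one has time below $\tau_k$, since no worse dummy can then be accepted.

**THEOREM 2.1.** *For all $k,m\ge1$, H-WNA succeeds on every instance $(N,S)$ with probability exactly*

$$v_{k,m}=\frac m{m+1}\sum_{j=1}^k\tau_j .$$

*Every algorithm that does not know $N$ satisfies $\liminf_{N\to\infty}W(N,*)\le v_{k,m}$. Thus $v_{k,m}$ is both the optimal robustness and the optimal blind robustness.*

Adversarially chosen candidates are therefore no more harmful than random ones. Since $s_1=m/(m+1)$,

$$v_{1,m}=\frac m{m+1}e^{-m/(m+1)}=\frac1e-\Theta(m^{-2}).$$

With many choices, one position and two positions behave differently.

**THEOREM 2.2.** *There is an absolute constant $C$ such that the following hold for all $k\ge1$.*

*(a) For $m=1$,*
$$\tfrac{\sqrt2+1}{2\sqrt2}\,2^{-k/2}\le1-v_{k,1}\le\tfrac{\sqrt2+1}{2}\,2^{-k/2}.$$

*(b) For every $m\ge2$,*
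$$e^{-k/e-Ck^{1/3}}\le 1-v_{k,m}\le 2.25\,e^{-k/e}.$$

*(c) For comparison, an algorithm that knows $N$ and has blind advice or none fails with probability at least $e^{-k/e-Ck^{1/3}}-k/N$.*

### 2.2 Consistency and Robustness

Let $k=m=1$ and $P=\{p\}$. For $c\in(0,1]$ and $q\in[0,1]$, we define the following variant.

**H-WNA$(c,q)$.** Perform Steps 2 and 3 with threshold $c$ in place of $\tau_1$. If the choice is unused and position $p$ is a record, accept it with probability $q$. If the choice is still unused, accept the first record after $p$.

Write $g(c)=\frac c2\ln\frac1c+\frac c4$.

**THEOREM 2.3.** *Let $k=m=1$. For every $N$ and every $2\le r\le N$, H-WNA$(c,q)$ satisfies*

$$W(N,\{1\})=cq,\qquad W(N,\{r\})=g(c)-\frac{c\,(q-\frac12)}{r(r-1)}.\tag{3}$$

*Among all algorithms that do not know $N$ and have consistency at least $\eta$, the optimal robustness is*

$$\beta(\eta)=\begin{cases}g(2\eta),&\frac1{2\sqrt e}\le\eta\le\frac12,\quad\text{attained at }(c,q)=(2\eta,\tfrac12),\\[2pt] \frac{1-\eta}2,&\frac12\le\eta\le1,\quad\text{attained at }(c,q)=(1,\eta).\end{cases}$$

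*For $\frac1{\sqrt e}\le\eta\le1$, the optimal blind robustness is $g(\eta)$, attained at $(c,q)=(\eta,1)$.*

Below these ranges of $\eta$, both optima equal $1/(2\sqrt e)$ by Theorem 2.1. At every robustness level in $[\frac14,\frac1{2\sqrt e}]$, protecting against arbitrary ranks rather than blind errors costs exactly half of the consistency.

We do not determine the full frontier for $k\ge2$ or $m\ge2$. For $m=1$ and $k\ge2$, however, one can reserve a choice for $p$ and run H-WNA with the others. This is $1$-consistent, and by Theorem 2.2(a) its worst-case failure probability is at most twice the optimum.

## 3 ANALYSIS

### 3.1 The Optimization Problem

**LEMMA 3.1.** *TH is optimal for (1), and $V_k=\tau_1+\dots+\tau_k$.*

*Proof.* Put $D_0=h$. For $j\ge1$, define the continuous function

$$D_j(x)=\begin{cases}\tau_j,&x\le\tau_j,\\ x\,y_j(\ln\frac1x),&\tau_j\le x\le1,\\ (m+1)^{-j}x^{-m},&x\ge1.\end{cases}$$

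Then $D_j\ge h$ below $\tau_j$ and $D_j\le h$ above it. Let $E_j=\min\{h,D_j\}$. It equals $x\,y_j(\ln\frac1x)$ for $x\le1$ and $(m+1)^{-j}x^{-m}$ for $x\ge1$. Differentiating on each of the three intervals gives $-xD_j'=E_{j-1}-E_j$. Hence $U_j=D_1+\dots+D_j$, with $U_0=0$, satisfies

$$-xU_j'=h-E_j=(h-D_j)^+$$

except at finitely many points.

Take any online rule. Let $J(x)$ be its number of choices left just before $x$, and let $a(x)\in\{0,1\}$ be the decision it would make on a point at $x$. The path $U_{J(x)}(x)$ starts at $\sum_{j\le k}\tau_j$, drops by $D_{J(x)}(x)$ at each acceptance, and tends to $0$. Therefore

$$\sum_{x\in X}h(x)-\sum_{j\le k}\tau_j=\sum_{x\in X}(h-D_{J(x)})(x)-\int_0^\infty(h-D_{J(x)})^+(x)\,\frac{dx}x .$$

The terms are integrable, since $|X|\le k$ and $\int h\,dx/x<\infty$. By the compensation formula for Poisson processes, the right side has expectation

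$$\mathbb E\int_0^\infty\Big[a(x)\,(h-D_{J(x)})(x)-(h-D_{J(x)})^+(x)\Big]\frac{dx}x\le0 .$$

Equality holds for TH. ∎

**LEMMA 3.2.** *Run TH with $k$ choices. Let $\alpha$ be the probability that it accepts the last point of $\Pi\cap(0,1)$. Let $J$ be the number of choices left at time $1$, and put $\gamma=1-\mathbb E\,(m+1)^{-J}$. Then $\alpha=\gamma=v_{k,m}$.*

*Proof.* A point at $x<1$ is the last one before $1$ with probability $x=h(x)$, independently of the past. So the expected reward before time $1$ is $\alpha$.

The $i$-th point after $1$ is the reciprocal of a product of $i$ independent uniform variables, so its expected reward is $(m+1)^{-i}$. TH takes the first $J$ of these points. Its expected reward after time $1$ is thus $\gamma/m$, and $V_k=\alpha+\gamma/m$.

Let $X$ be the set accepted by TH. For $\lambda>0$, the process $\lambda\Pi$ has the law of $\Pi$, and $\lambda X$ is an online selection from it. Hence $F(\lambda)=\mathbb E\sum_{x\in X}h(\lambda x)$ is maximized at $\lambda=1$.

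On $[\frac12,2]$, the map $\lambda\mapsto h(\lambda x)$ is $2m$-Lipschitz. Its derivative at $1$ is $h(x)$ for $x<1$ and $-mh(x)$ for $x>1$. Dominated convergence gives $0=F'(1)=\alpha-\gamma$. Hence $\alpha=\gamma=\frac m{m+1}V_k$. ∎

### 3.2 The Guarantee in Theorem 2.1

The next identity explains the law of $G$.

**LEMMA 3.3.** *Arrange a finite set $A\supseteq S$ of candidates in uniformly random order. Let $Z$ indicate that the last member of $S$ is a record, and let $K$ count the records after it. For $j\ge0$, define*

$$f_j(Z,K)=\begin{cases}1,&K\ge j,\\ Z\,m\,(m+1)^{-(j-K)},&K<j.\end{cases}$$

*Then $\mathbb E f_j(Z,K)=(m+1)^{-j}$, whatever the ranks in $S$ and $A$.*

*Proof.* We use induction on $j$. The case $j=0$ is immediate. Let $j\ge1$, and let $b$ be the best member of $A$.

If $b\in S$, then $K=0$, and $Z=1$ exactly when $b$ comes last in $S$. This has probability $1/m$, which gives the claim.

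If $b\notin S$, then $Z=K=0$ and $f_j=0$ unless $b$ follows all of $S$. That event has probability $1/(m+1)$. On it, condition on the set $A'\supseteq S$ of predecessors of $b$. They are in uniformly random order, and their statistics satisfy $Z'=Z$ and $K'=K-1$. Thus $f_j(Z,K)=f_{j-1}(Z',K')$, whose conditional mean is $(m+1)^{-(j-1)}$. ∎

Fix $(N,S)$. Let $\mathcal F$ consist of $M$ and the sequence of candidates in positions $M,\dots,N$. Permuting the first $M-1$ candidates does not change $\mathcal F$, so their order is uniform given $\mathcal F$. The times in Step 2, listed from the best candidate down through the dummies, are therefore independent and uniform given $\mathcal F$.

The record times are the successive minima of this list. Their successive ratios are independent and uniform, so they have the law of $\Pi\cap(0,1)$. Thus Step 3 is an exact copy of TH up to time $1$, independent of $\mathcal F$. Each of the following three cases is determined by $\mathcal F$.

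*The best candidate precedes position $M$.* It is the last record in Step 3, so it is accepted with probability $\alpha$.

*The best candidate is at position $M$.* It is rejected exactly when $G\ge J$, so it is accepted with probability $\gamma$.

*The best candidate follows position $M$.* Condition on $J=j$ and on the set $A\supseteq S$ of its predecessors, whose order is uniform. The best candidate is the $(K+1)$-st record after position $M$. If $K\ge j$, it is rejected. If $K<j$, it is rejected exactly when $Z=1$ and $G=j-K-1$, and

$$\Pr[G=j-K-1]=m(m+1)^{-(j-K)}.$$

Its rejection probability is therefore $\mathbb Ef_j(Z,K)=(m+1)^{-j}$. Averaging over $J$, it is accepted with probability $\gamma$.

Lemma 3.2 now gives $W(N,S)=v_{k,m}$. ∎

### 3.3 The Impossibility Bound in Theorem 2.1

We combine a Poisson embedding in the spirit of [5] with harmonic weights on the horizon, as in [1].

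Let $R_1,R_2,\dots$ be independent, with $R_t$ uniform on $[t]$. The first $N$ terms have the law of the relative ranks of $N$ candidates. For an online procedure that accepts at most $k$ indices, put $z_t=\Pr[t\text{ is accepted and }R_t=1]$.

**LEMMA 3.4.** *For every integer $M\ge1$, $\ \sum_t z_t\,h(t/M)\le V_k+k/M$.*

*Proof.* The cells $(\frac{t-1}M,\frac tM]$ meet $\Pi$ independently, with probabilities $1/t$. Set $R_t=1$ if cell $t$ meets $\Pi$, and otherwise draw $R_t$ uniformly from $\{2,\dots,t\}$.

At the first point $x$ of a cell $t\ge2$, the values $R_1,\dots,R_t$ are known. Accept $x$ if the procedure accepts $t$. This earns $h(x)\ge h(t/M)-1/M$. Ignoring an acceptance of $t=1$ loses $h(1/M)=1/M$. We obtain a feasible rule for (1) that loses at most $k/M$ in total. ∎

An algorithm that does not know $N$ defines one such procedure for each $P$, with probabilities $z_t(P)$. Under blind advice, $P$ is independent of the relative ranks. A record at $t\le N$ is then the best candidate with probability $t/N$, independently of the past. Hence

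$$W(N,*)=\binom Nm^{-1}\sum_{P\subseteq[N]}\ \sum_{t\le N}z_t(P)\frac tN .$$

In the following estimates, constants depend only on $k$ and $m$. Uniformly in $t\ge1$ and $M\ge m$,

$$\sum_{N\ge\max\{t,M\}}\frac{t}{N^2\binom Nm}=\big(1+O(\tfrac1M)\big)\frac{m!\;t}{(m+1)\max\{t,M\}^{m+1}}=\big(1+O(\tfrac1M)\big)\frac{m!\;h(t/M)}{(m+1)M^m}.$$

Interchanging nonnegative sums gives

$$\sum_{N=m}^L\frac{W(N,*)}N\le\sum_{M=m}^L\big(1+O(\tfrac1M)\big)\frac{m!}{(m+1)M^m}\sum_{P:\max P=M}\ \sum_t z_t(P)\,h(t/M).\tag{4}$$

There are $\binom{M-1}{m-1}\le M^{m-1}/(m-1)!$ sets $P$ with maximum $M$. By Lemma 3.4, the right side of (4) is at most $v_{k,m}\ln L+O(1)$. Letting $L\to\infty$ yields $\liminf_N W(N,*)\le v_{k,m}$. ∎

**Remark.** The positions must be announced in advance. Suppose the members of $S$ are only flagged on arrival, and compute $z_t$ on a run without flags. Under blind advice, the best candidate precedes all flags with probability tending to $1/(m+1)$. The probability that it does so and is accepted is at most $\sum_{t\le N}z_t\,t/N$. This tends to $0$, because $\sum_tz_t\le k$. Robustness is then at most $m/(m+1)$, however large $k$ is.

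### 3.4 Proof of Theorem 2.2

We have $V_k\le\int_0^\infty h\,dx/x=1+1/m$. Accepting the first $k$ points after time $\varepsilon$, and letting $k\to\infty$ and then $\varepsilon\to0$, shows that $V_k\to1+1/m$. Consequently

$$1-v_{k,m}=\frac m{m+1}\sum_{j>k}\tau_j.\tag{5}$$

Induction in (2) gives two comparison principles.

* **(U)** If $1\le\zeta\le m+1$, then $y_j(s)\le\zeta^{-j}e^{\zeta s}$. Hence $s_j\ge j(\ln\zeta)/\zeta$.
* **(L)** Let $\psi_0,\psi_1,\dots$ be continuous, piecewise $C^1$, and at most $1$. If $\psi_j(0)\le(m+1)^{-j}$ and $\psi_j'\le\psi_{j-1}$ for all $j\ge1$, then $\psi_j\le y_j$.

*(a)* Principle (U) with $\zeta=2$ gives $\tau_j\le2^{-j/2}$. For the reverse bound, put $\xi=2^{-j}e^{2s}$ and $\psi_j(s)=\xi-\xi^2/4$. Then $\psi_j\le1$, $\psi_j(0)\le2^{-j}$, and $\psi_j'=2\xi-\xi^2=\psi_{j-1}$. Since $\psi_j=1$ when $\xi=2$, (L) gives $\tau_j\ge2^{-(j+1)/2}$. Summing both bounds in (5) proves (a).

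*(b)* For $m\ge2$ we may take $\zeta=e$ in (U), so $\tau_j\le e^{-j/e}$. The upper bound follows from (5) and $1/(e^{1/e}-1)<2.25$.

For the lower bound, fix $\theta\in(0,1]$ and put

$$w=\frac\theta{\sin\theta}e^{-\theta\cot\theta},\qquad \omega=\frac{\theta\cot\theta+i\theta}{w},\qquad \varphi(x)=\operatorname{Im}e^{\omega x},\qquad \ell=\frac{\pi w}\theta .$$

Then $e^{\omega w}=\omega$, so $\varphi'(x)=\varphi(x+w)$. The function $\varphi$ is positive on $(0,\ell)$ and nonpositive on $[\ell,2\ell]$. Let $x^*$ maximize it on $[0,\ell]$. Define $\psi$ to be $0$ on $(-\infty,0]$, $\varphi/\varphi(x^*)$ on $[0,x^*]$, and $1$ afterward.

We have $0\le\psi\le1$, and $\psi\ge\varphi/\varphi(x^*)$ on $[0,2\ell]$. As $x^*+w\le2\ell$, it follows that $\psi'(x)\le\psi(x+w)$ wherever $\psi'$ exists. So $\psi_j(s)=\psi(s-jw)$ satisfies (L), with $\psi_j(0)=0$. This gives $s_j\le jw+\pi w/\theta$.

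Since $w=1/e+O(\theta^2)$, the choice $\theta=j^{-1/3}$ yields

$$s_j\le j/e+O(j^{1/3}),\tag{6}$$

with an absolute constant. Keeping only the term $j=k+1$ in (5) proves (b).

*(c)* Consider the case $m=\infty$. That is, let $h(x)=x$ for $x\le1$ and $h(x)=0$ otherwise, and replace $(m+1)^{-j}$ by $0$ in (2). The proofs of Lemmas 3.1 and 3.4 still apply, with $D_j=0$ on $[1,\infty)$ for $j\ge1$. So does the proof of (6), which used $\psi_j(0)=0$. Now $\sum_j\tau_j=\int h\,dx/x=1$.

When $N$ is known, blind advice is just independent randomness. By Lemma 3.4 with $M=N$, the success probability is

$$\sum_{t\le N}z_t\frac tN\le V_k+\frac kN\le1-\tau_{k+1}+\frac kN.$$

Applying (6) completes the proof. ∎

### 3.5 Proof of Theorem 2.3

**The guarantees.** As in Section 3.2, the first phase is independent of $\mathcal F$. It leaves the choice unused with probability $c$, and it accepts its last record with probability $c\ln\frac1c$. Thus $W(N,\{1\})=cq$.

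Let $S=\{r\}$ with $r\ge2$. With probability $\frac12$, candidate $1$ precedes $r$, which contributes $\frac c2\ln\frac1c$. Otherwise let $A\ni r$ be the set of predecessors of candidate $1$.

* If $r$ is the best member of $A$, the success probability is $c(1-q)$.
* If not, the algorithm succeeds exactly when its choice survives the first phase and the best member of $A$ precedes $r$. This has probability $c/2$.

The first case occurs when $r$ comes first and $1$ comes second among candidates $1,\dots,r$. This has probability $\frac1{r(r-1)}$, and (3) follows.

For $q\ge\frac12$, the second expression in (3) is smallest at $r=2$. Also, $g(c)\le c/2$ for $c\ge e^{-1/2}$. These facts give the stated robustness at $(2\eta,\frac12)$ and at $(1,\eta)$. Averaging (3) over all ranks gives

$$W(N,*)=g(c)+\frac1N\Big(\frac c2-g(c)+\frac{c(q-\frac12)}N\Big).$$

This is at least $g(\eta)$ at $(c,q)=(\eta,1)$ when $\eta\ge e^{-1/2}$.

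**Optimality.** Take any algorithm with consistency at least $\eta$. We may assume that it accepts only records, since accepting nothing is no worse than accepting a non-record. For advice $p$, write $z_t=z_t(\{p\})$ and $\sigma_t=1-\sum_{u\le t}z_u$. Define

$$c_p=\sigma_{p-1},\qquad \alpha_p=\sum_{t<p}z_t\frac t{p-1},\qquad d_p=p\,z_p\le c_p ,$$

with $\alpha_1=0$. Here $c_p$ is the probability of reaching $p$ with the choice unused, and $\alpha_p$ is that of accepting the best of the first $p-1$ candidates. Finally, $d_p$ is the probability of accepting $p$ given that it is a record.

Since $z_t\le\sigma_{t-1}/t$, the sequence $t\sigma_t$ is nondecreasing. With $n=p-1\ge1$, this gives $\sigma_t\le\min\{1,c_pn/t\}$ for $1\le t\le n$. Summation by parts yields

$$\alpha_p=\frac1n\sum_{t=0}^{n-1}\sigma_t-c_p\le\frac1n+\int_0^1\min\Big\{1,\frac{c_p}x\Big\}dx-c_p=\frac1n+c_p\ln\frac1{c_p}.\tag{7}$$

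We test the algorithm on correct advice, on the runner-up, and on blind advice. The order of the first $p-1$ candidates is uniform given everything from position $p$ onward. If the runner-up is at $p$ and the best candidate comes later, then $p$ is a record and must be rejected. Hence, for $N\ge2$,

$$W(N,\{1\})=\frac1N\sum_{p\le N}d_p,\qquad W(N,\{2\})\le\frac1N\sum_{p\le N}\Big[\frac{p-1}{N-1}\alpha_p+\frac{N-p}{N-1}(c_p-d_p)\Big].\tag{8}$$

For blind advice, let $T$ be the first record at or after $p\ge2$. It is independent of $R_1,\dots,R_{p-1}$, and $\Pr[T=t]=\frac{p-1}{t(t-1)}$ for $t\ge p$. Since $h$ decreases after $1$,

$$\sum_tz_t\,h(t/p)\le\alpha_p+c_p\,\mathbb E\frac pT=\alpha_p+\frac{c_p}2+O(1/p).\tag{9}$$

Let a bar denote the average over $p\le L$ with weights proportional to $1/p$. Multiply (8) by $1/N$, sum over $2\le N\le L$, and interchange the sums. Summed over all $N\ge\max\{p,2\}$, the coefficients

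$$\frac1{N^2},\qquad\frac{p-1}{N^2(N-1)},\qquad\frac{N-p}{N^2(N-1)}$$

give $\frac1p$, $\frac1{2p}$ and $\frac1{2p}$, each up to $O(p^{-2})$. Also insert (9) into (4). As $L\to\infty$, we obtain

$$\eta\le\bar d+o(1),\qquad\beta\le\tfrac12(\bar\alpha+\bar c-\bar d)+o(1),\qquad\beta^*\le\tfrac12\bar\alpha+\tfrac14\bar c+o(1).$$

By (7) and concavity, $\bar\alpha\le\bar c\ln(1/\bar c)+o(1)$. Also $\bar d\le\bar c$. Passing to a subsequence along which $\bar c\to c$ gives

$$\eta\le c\le1,\qquad\beta\le\beta^*\le g(c),\qquad\beta\le\tfrac12\Big(c\ln\frac1c+c-\eta\Big).\tag{10}$$

The function $g$ decreases on $[e^{-1/2},1]$, so $\beta^*\le g(\eta)$ when $\eta\ge e^{-1/2}$. The last bound in (10) increases with $c$, so $\beta\le(1-\eta)/2$ always.

Finally, let $\frac1{2\sqrt e}\le\eta\le\frac12$. If $c\le2\eta$, the last bound in (10) is at most its value at $2\eta$, which is $g(2\eta)$. If $c\ge2\eta$, then $\beta\le g(c)\le g(2\eta)$. ∎
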